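\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ym}{\mathcal{Y}_{\mathrm{m}}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\tr}{tr}

\title{Order-optimal bounds on nearly largest safe disturbance sets under asymmetric constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stable linear system with $n$ disturbance inputs, every direction of which affects the output, and an output constraint polytope $\Y$ with the origin in its interior and $-\Y\subseteq\sigma\Y$. A compact convex disturbance set containing the origin is safe if its reachable outputs lie in $\Y$. In general no safe set is largest, so we study the least factor by which some safe set must be scaled to contain all the others. Up to absolute constants, its worst-case value is $\sigma^{1-2/n}(1+n/\ln 2\sigma)$ for $n\geq3$, and $\ln 2\sigma$ for $n=2$. The least factor is attained by an explicit set, which no design method can therefore exceed by more than that factor. The lower bound comes from systems in which every point of $\Y$ is reached by some safe set, while the largest multiple of $\Y$ covered by a single safe set is of the reciprocal order. For fixed $n\geq3$ and $N$ above a constant depending on $n$, restricting the design to convex hulls of $N$ boxes changes the worst-case order to $\sigma^{1-2/n}+\sigma N^{-2/(n-2)}$.
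\end{abstract}

\section{Introduction}
Whether a stable linear system respects its constraints under persistent disturbances is decided by its minimal robust positive invariant (mRPI) set~\cite{KG,BM}. In some design tasks, the set of disturbances is itself the unknown. It may describe the references that a supervisor is allowed to issue, or the states that a neighboring subsystem is allowed to visit. One then wants this set to be safe and as large as possible.

Mulagaleti, Bemporad and Zanon~\cite{MBZ}, continuing~\cite{MBZ0}, select such a set by minimizing a distance between the reachable outputs and the constraint polytope $\Y$. They search over convex hulls of $N$ boxes, which, unlike zonotopes, can be asymmetric. The outcome is a local solution of a bilinear program whose size grows with the number of vertices of $\Y$. Since safe sets are only partially ordered by inclusion, it depends on the chosen distance, on $N$, and on the initial guess. This raises two questions. How much could be gained by another objective, parameterization or solver? And how close can any method come to a largest safe set?

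In this paper, we answer both questions in terms of scaling about the origin. Let $\kappa$ be the least number such that some safe set, scaled by $\kappa$, contains every safe set. Let $n$ be the number of disturbance inputs, and let $\sigma\geq1$ satisfy $-\Y\subseteq\sigma\Y$. A large $\sigma$ is needed when the operating point is much closer to one constraint than to the opposite one. We define
\begin{equation}\label{eq:f}
f_n(\sigma):=\begin{cases}
1,& n=1,\\
\ln 2\sigma,& n=2,\\
\sigma^{1-2/n}\left(1+\dfrac{n}{\ln 2\sigma}\right),& n\geq3.
\end{cases}
\end{equation}
Our setting is that of~\cite{MBZ}: the system is stable, the origin is interior to $\Y$, and disturbance sets are compact, convex and contain the origin. We also discard input directions that never affect the output. The results are as follows.

(a) An explicit safe set $\W^\star$ attains the factor $\kappa$, and $\kappa$ is at most an absolute constant times $f_n(\sigma)$ (Theorem~\ref{thm:upper}). The bound does not involve the numbers of states, outputs or constraints, nor the spectral radius.

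(b) For every $n$ and $\sigma$, this bound is attained up to an absolute constant (Theorem~\ref{thm:lower}). In the examples, each point of $\Y$ is reached by some safe set, but no safe set of any shape covers more than a multiple of $\Y$ of order $1/f_n(\sigma)$.

(c) For $n\geq3$, there are instances that $\W^\star$ covers exactly, while safe convex hulls of $N$ boxes cover at most a multiple of $\Y$ of order $N^{2/(n-2)}/\sigma$. For fixed $n\geq3$, of the order of $\sigma^{1-2/n}$ boxes are necessary and sufficient to attain the worst-case order of $\kappa$ (Theorem~\ref{thm:boxes}).

Other work on disturbance set design computes the largest set that keeps a given invariant set invariant~\cite{DS}, or the largest safe multiple of a given shape~\cite{SSC}. To our knowledge, the closest quantitative results come from the theory of coresets. For a single constraint, the sum that defines $\kappa$ is the total sensitivity~\cite{LS} of the loss $\max\{\cdot,0\}$, and $\sigma$ corresponds to the complexity measure of~\cite{MSSW}. Comparing this loss with the $1$-norm, as in~\cite{MMR}, gives the bound $(1+\sigma)n$, and the coresets of~\cite{MO} have size $n\sigma$ up to logarithms at constant accuracy. Lower bounds of order $n\sigma$ up to logarithms are known for the related compression problem when $n$ is at least polylogarithmic in $\sigma$~\cite{WY,DDK}. Our examples refine the points in convex position and the block-diagonal copies used in~\cite{MSSW,DDK}. The main new step is the upper bound. It shows that $n\sigma$ can be reduced by a factor $\ln2\sigma$ in high dimension and by a power of $\sigma$ in fixed dimension. It also gives the exact order of the worst-case total sensitivity (Remark~\ref{rem:sens}).

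Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and the problem. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bound. Section~\ref{sec:boxes} treats convex hulls of boxes, and Section~\ref{sec:examples} evaluates $\kappa$ exactly for two single-output systems.

\section{Preliminaries}\label{sec:prelim}
For $a\in\R$, we write $a_+:=\max\{a,0\}$ and $a_-:=\max\{-a,0\}$. Row $i$ of a matrix $G$ is $G_i$, the unit vectors are $\mathbf e_i$, and $\mathcal B_p^n$ is the unit ball of the $p$-norm in $\R^n$. The segment with endpoints $\0$ and $w$ is $[\0,w]$, also when $w$ is a negative scalar. Minkowski addition is denoted by $\oplus$, and $h_{\mathcal S}(p):=\max_{w\in\mathcal S}p^\top w$ is the support function of a compact set $\mathcal S$. The notation $a\lesssim b$ means $a\leq cb$ for an \emph{absolute} constant $c$. Constants written $c_n$ or $c_n'$ depend on $n$ only.

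For $n\geq3$ and $1\leq\tau\leq\sigma$, the function in~\eqref{eq:f} satisfies
\begin{equation}\label{eq:fprop}
\frac{\tau}{\sigma}f_n(\sigma)\leq f_n(\tau)\lesssim\Big(\frac{\tau}{\sigma}\Big)^{1/4}f_n(\sigma),\quad n\leq f_n(1)\leq2n.
\end{equation}
The first inequality holds because $f_n(\sigma)/\sigma$ is decreasing. The second follows from $f_n(\tau)/f_n(\sigma)\leq\lambda^{-1/3}(1+\log_2\lambda)$, where $\lambda=\sigma/\tau$. In particular, $n\lesssim f_n(\sigma)$.

Two classical facts are needed in Section~\ref{sec:boxes} only.

\begin{proposition}\label{prop:classical}
(a)~\cite{John} If $\mathcal S=-\mathcal S\subset\R^n$ is a convex body, then $\mathcal B_2^n\subseteq\mathcal S\subseteq\sqrt n\,\mathcal B_2^n$ in suitable linear coordinates. After rescaling, $\mathcal B_\infty^n\subseteq\mathcal S\subseteq n\mathcal B_\infty^n$.

(b)~\cite{BI} Let $d\geq2$ and $0<\varepsilon\leq R$. A nonempty compact convex subset of a Euclidean ball of radius $R$ in $\R^d$ contains a polytope that has at most $c_d(R/\varepsilon)^{(d-1)/2}$ vertices and is within Hausdorff distance $\varepsilon$ of it.
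\end{proposition}

\section{Problem Definition}\label{sec:problem}
We study the system
\begin{equation}\label{eq:sys}
x(t+1)=Ax(t)+Bw(t),\quad y(t)=Cx(t)+Dw(t),
\end{equation}
with $x\in\R^{n_x}$, $y\in\R^{n_y}$ and $w\in\R^n$. Its Markov parameters are $M_0:=D$ and $M_t:=CA^{t-1}B$ for $t\geq1$. The following assumptions are in force throughout.

\begin{assumption}\label{ass:sys}
The spectral radius of $A$ is less than one, and no $w\neq\0$ satisfies $M_tw=\0$ for all $t\geq0$.\hfill$\square$
\end{assumption}

\begin{assumption}\label{ass:Y}
The set $\Y=\{y:Gy\leq\1\}$, with $G\in\R^{m_{\Y}\times n_y}$, is bounded, and $\sigma\geq1$ is such that $-\Y\subseteq\sigma\Y$.\hfill$\square$
\end{assumption}

The second part of Assumption~\ref{ass:sys} is met by factoring out the common kernel of the $M_t$. Every polytope with the origin in its interior satisfies Assumption~\ref{ass:Y} for some $\sigma$. We call a system and a polytope satisfying both assumptions an \emph{$(n,\sigma)$-instance}. No bound is placed on $n_x$, $n_y$ or $m_{\Y}$.

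A \emph{disturbance set} is a compact convex set $\W\subset\R^n$ with $\0\in\W$. The closure of the set of outputs reachable from $x(0)=\0$ with $w(t)\in\W$ is $\Ym(\W)=\bigoplus_{t\geq0}M_t\W$~\cite{KG}, and $\W$ is \emph{safe} if $\Ym(\W)\subseteq\Y$. With $p_{it}:=(G_iM_t)^\top$, safety is equivalent to
\begin{equation}\label{eq:ell}
\ell(\W):=\max_i\sum_{t\geq0}h_{\W}(p_{it})\leq1.
\end{equation}
The functional $\ell$ is monotone, positively homogeneous, and subadditive with respect to $\oplus$. The \emph{coverage} of a safe set is
\[
\theta(\W):=\max\{\theta\geq0:\theta\Y\subseteq\Ym(\W)\}.
\]
By cancellation of convex summands, $1-\theta(\W)$ is the least $\epsilon\geq0$ with $\Y\subseteq\Ym(\W)\oplus\epsilon\Y$. This is the distance of~\cite{MBZ} when its normal vectors are those of $\Y$ and one common offset $\epsilon$ is used for all of them.

\begin{definition}
A safe set $\W$ is \emph{$L$-largest} if $\W'\subseteq L\W$ for every safe set $\W'$.\hfill$\square$
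\end{definition}

Our goal is to find how small $L$ can be. To this end, we set
\begin{equation}\label{eq:K}
\begin{gathered}
\K:=\Big\{w:\sum_{t\geq0}(p_{it}^\top w)_+\leq1\ \text{ for all } i\Big\},\\
\kappa:=\ell(\K),\qquad\W^\star:=\kappa^{-1}\K.
\end{gathered}
\end{equation}
The set $\K$ is closed and convex, and by stability the origin is in its interior. It is bounded, since $w\in\K$ implies $M_tw\in\Y$ for all $t$. A boundary point $w$ of $\K$ has $\ell([\0,w])=1$, so that $1\leq\kappa<\infty$.

\begin{proposition}\label{prop:K}
The set $\K$ is the union of all safe sets. An $L$-largest safe set exists if and only if $L\geq\kappa$, and $\W^\star$ is $\kappa$-largest. Every safe set $\W$ satisfies
\begin{equation}\label{eq:dom}
\Ym(\W)\subseteq\kappa\,\Ym(\W^\star),\qquad\theta(\W)\leq\kappa\,\theta(\W^\star).
\end{equation}
\end{proposition}
\begin{proof}
By~\eqref{eq:ell}, $w\in\K$ if and only if $[\0,w]$ is safe. A safe set contains $[\0,w]$ for each of its points $w$, which proves the first claim. Hence, a safe set $\W$ is $L$-largest if and only if $\K\subseteq L\W$. This inclusion gives $\kappa\leq L\,\ell(\W)\leq L$. Conversely, $\ell(\W^\star)=1$ and $\K=\kappa\W^\star$. Finally, \eqref{eq:dom} follows from $\W\subseteq\kappa\W^\star$.
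\end{proof}

The asymmetry of $\Y$ enters through one inequality. For $w\in\K$, the segment $[\0,w]$ is safe, and so for every $i$,
\begin{equation}\label{eq:neg}
\sum_{t\geq0}(p_{it}^\top w)_-=h_{\Ym([\0,w])}(-G_i^\top)\leq h_{\Y}(-G_i^\top)\leq\sigma.
\end{equation}

\begin{remark}
The set $\W^\star$ can be approximated without the vertices of $\Y$. For $s\geq n_x$, let $\K_s\supseteq\K$ be the polytope obtained by keeping only the terms $t\leq s$ in~\eqref{eq:K}. Let
\begin{align*}
\varepsilon_s&:=\max_{w\in\K_s}\norm{w}_\infty\cdot\max_i\sum_{t>s}\norm{p_{it}}_1,\\
\kappa_s&:=\varepsilon_s+\max_i\sum_{t\leq s}h_{\K_s}(p_{it}).
\end{align*}
Then $\varepsilon_s\to0$ and $\K_s\subseteq(1+\varepsilon_s)\K$, so that $\ell(\K_s)\leq\kappa_s\leq(1+\varepsilon_s)\kappa+\varepsilon_s$. Thus, $\kappa_s^{-1}\K_s$ is safe and $\kappa_s$-largest, and $\kappa_s\to\kappa$. The maximizations over $\K_s$ amount to $m_{\Y}(s+1)+2n$ linear programs in $m_{\Y}(s+1)+n$ variables.\hfill$\square$
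\end{remark}

\section{An upper bound on the scaling factor}\label{sec:upper}
We will bound $\kappa$ by the trace of a matrix of rank at most $n$ in which each column has positive mass at most $1$ and negative mass at most $\sigma$. If signs are ignored, the elementary bound of rank times column mass is essentially exact; see~\cite{Lavi} for sharp results of that type. An improvement must therefore use the imbalance between the two masses. We treat symmetric matrices first.

\subsection{Symmetric matrices}
The proof below minimizes a quadratic form plus a separable convex penalty, and extracts the bound from the second-order optimality condition. For large $k$, the penalty behaves like an entropy, as in the mean-field theory of low-rank interactions~\cite{Eldan}. Near zero, it behaves like a power with exponent below one, as in the reversed Hardy--Littlewood--Sobolev inequality~\cite{DZ}. These analogies suggested the penalty, but no result from either paper is used.

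\begin{lemma}\label{lem:sym}
Let $\Sigma$ be a symmetric matrix with unit diagonal and at most $k$ positive eigenvalues, where $k\geq2$ is an integer. Let $\tau\geq1$, and let weights $s_i>0$ with sum $S$ satisfy
\begin{equation}\label{eq:hyp}
\sum_js_j(\Sigma_{ij})_+\leq1\ \ \forall i,\qquad\sum_{i,j}s_is_j(\Sigma_{ij})_-\leq\tau S.
\end{equation}
Then $S\lesssim f_{k+1}(\tau)$.
\end{lemma}
\begin{proof}
Set $\eta:=1/k$ and, for $z\geq0$,
\[
\phi(z):=k\Big(\frac{z^{1+\eta}}{1+\eta}-\frac{z^{1-\eta}}{1-\eta}\Big).
\]
Then $\phi'(z)=k(z^\eta-z^{-\eta})$ and $\phi''(z)=z^{\eta-1}+z^{-\eta-1}$. Thus, $\phi$ is convex, decreasing on $[0,1]$, and increasing afterwards. On nonnegative vectors, we define
\[
J(z):=\sum_is_i\Big(\frac{z_i^2}{2}+\phi(z_i)\Big)-\frac12\sum_{i,j}s_is_j\Sigma_{ij}z_iz_j.
\]
The first part of~\eqref{eq:hyp} and $2z_iz_j\leq z_i^2+z_j^2$ give
\begin{equation}\label{eq:Jlow}
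J(z)\geq\sum_is_i\phi(z_i).
\end{equation}
Hence, $J$ is coercive. Let $z$ be a minimizer. All $z_i$ are positive because $\phi'(0^+)=-\infty$, and therefore
\begin{equation}\label{eq:foc}
z_i+\phi'(z_i)=\sum_js_j\Sigma_{ij}z_j\qquad\forall i.
\end{equation}
For the largest component $z_i$, the right-hand side is at most $z_i$, so that $\phi'(z_i)\leq0$. Consequently, $0<z_i\leq1$ for all $i$.

\underline{Step 1: the second-order condition.} Let $d_i:=1+\phi''(z_i)$ and $T_{ij}:=\sqrt{s_i/d_i}\,\Sigma_{ij}\sqrt{s_j/d_j}$. The Hessian of $J$ at $z$ is positive semidefinite, which means that $T\preceq\I$. Being congruent to $\Sigma$, the matrix $T$ has at most $k$ positive eigenvalues. It follows that
\begin{equation}\label{eq:ray}
\tr T\leq k+\varrho
\end{equation}
for every Rayleigh quotient $\varrho$ of $T$. Indeed, the positive eigenvalues sum to at most $k$, and if $\varrho<0$, then there is a further eigenvalue not exceeding $\varrho$.

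We take the Rayleigh quotient at the vector with components $\sqrt{s_id_i}\,z_i$. By~\eqref{eq:foc}, it equals
\[
\varrho=\frac{\sum_is_i\big(z_i^2+z_i\phi'(z_i)\big)}{\sum_is_id_iz_i^2}.
\]
When~\eqref{eq:ray} is multiplied by the denominator, the terms $z_i^{1-\eta}$ on the right-hand side cancel:
\begin{align*}
\Big(\sum_i\frac{s_i}{d_i}\Big)\Big(\sum_is_id_iz_i^2\Big)
&\leq\sum_is_i\big((k+1)z_i^2+2kz_i^{1+\eta}\big)\\
&\leq4k\sum_is_iz_i^{1+\eta}.
\end{align*}
Since $z_i\leq1$, we have $z_i^{-1-\eta}\leq d_i\leq3z_i^{-1-\eta}$. The left-hand side is thus at least $\frac13\big(\sum_is_iz_i^{1+\eta}\big)\big(\sum_is_iz_i^{1-\eta}\big)$, and
\begin{equation}\label{eq:key}
\sum_is_iz_i^{1-\eta}\leq12k.
\end{equation}

\underline{Step 2: comparison with a constant vector.} If $S\leq12k$, then the claim follows from~\eqref{eq:fprop}. Otherwise, define $\zeta\in(0,1)$ by $\zeta^{1-\eta}=12k/S$. The function $u\mapsto\phi(u^{1/(1-\eta)})$ is convex and decreasing on $[0,1]$. Hence, \eqref{eq:Jlow}, \eqref{eq:key} and Jensen's inequality give $J(z)\geq S\phi(\zeta)$. On the other hand, by the second part of~\eqref{eq:hyp} and $\tau\geq1$,
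\[
J(z)\leq J(2\zeta\1)\leq S\big(4\tau\zeta^2+\phi(2\zeta)\big).
\]
By convexity, $-\zeta\phi'(2\zeta)\leq\phi(\zeta)-\phi(2\zeta)\leq4\tau\zeta^2$. In terms of $R:=(2\zeta)^{-(1-\eta)}$ and $a:=2/(k-1)$, we have obtained
\begin{equation}\label{eq:R}
S\leq24kR,\qquad kR(R^a-1)\leq2\tau.
\end{equation}

\underline{Step 3: solving for $R$.} Write $\nu:=k+1$, so that $1/(1+a)=1-2/\nu$. It suffices to show that $kR\lesssim f_\nu(\tau)$. For $R\leq e$, this follows from~\eqref{eq:fprop}, so let $R>e$.

If $R^a\geq2$, then~\eqref{eq:R} gives $kR^{1+a}\leq4\tau$. Using $k^2\leq2^{\nu}$, we obtain $kR\leq4k^{2/\nu}\tau^{1-2/\nu}\leq8f_\nu(\tau)$.

If $R^a<2$, then let $\tau_0:=R\ln R$. From $R^a-1\geq a\ln R$, $ka\geq2$ and~\eqref{eq:R}, we get $1\leq\tau_0\leq\tau$. Since $2\tau_0\leq R^2$, we also have $\ln2\tau_0\leq2\ln R$ and $\tau_0^{2/\nu}\leq R^{2a}<4$. Therefore, $f_\nu(\tau_0)\geq\nu R/8$, and~\eqref{eq:fprop} yields $kR\leq8f_\nu(\tau_0)\lesssim f_\nu(\tau)$.
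\end{proof}

\subsection{General matrices}
The symmetric part of a matrix of rank $r$ has at most $r$ positive eigenvalues, because its quadratic form vanishes on a subspace of codimension $r$. Direct symmetrization thus leads to Lemma~\ref{lem:sym} with $k=n$, and to the exponent $1-2/(n+1)$. To reach the correct exponent, we remove one positive eigenvalue by a diagonal similarity.

\begin{proposition}\label{prop:trace}
Let $\sigma\geq1$, and let $F$ be a real square matrix of rank at most $n$ with
\begin{equation}\label{eq:cols}
\sum_i(F_{ij})_+\leq1,\qquad\sum_i(F_{ij})_-\leq\sigma\qquad\forall j.
\end{equation}
Then $\tr F\leq(1+\sigma)n$ and $\tr F\lesssim f_n(\sigma)$.
\end{proposition}
\begin{proof}
At most $n$ eigenvalues of $F$ are nonzero, and their moduli do not exceed the induced $1$-norm of $F$. This gives the first bound. The hypotheses pass to principal submatrices, so for the second bound we may assume that $F_{ii}>0$ for all $i$.

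\underline{Case $n=1$.} Write $F_{ij}=u_iv_j$, and let $j_1,j_2$ index the smallest and the largest $v_j$. Then $F_{ii}\leq(F_{ij_1})_++(F_{ij_2})_+$, so that $\tr F\leq2$.

\underline{Case $n=2$.} Write $F_{ij}=u_i^\top v_j$ with $u_i,v_j\in\R^2$, and let $\beta_j:=-\sum_iF_{ij}\leq\sigma$. The columns with $\beta_j\leq1$ have negative mass at most $2$. By the first bound, their diagonal entries sum to at most $6$. The remaining indices fall into $\lceil\log_2\sigma\rceil$ classes of the form $2^r<\beta_j\leq2^{r+1}$. The points $v_j/\beta_j$ lie on the line $\{v:\sum_iu_i^\top v=-1\}$. If $j_1,j_2$ index the two outermost points of a class, then every $i$ in that class satisfies
\[
F_{ii}\leq\beta_i\max\Big\{\frac{F_{ij_1}}{\beta_{j_1}},\frac{F_{ij_2}}{\beta_{j_2}}\Big\}\leq2(F_{ij_1})_++2(F_{ij_2})_+.
\]
Hence, $\tr F\leq6+4\lceil\log_2\sigma\rceil$.

\underline{Case $n\geq3$.} Set $s_i:=F_{ii}/8$ and $Q_{ij}:=F_{ij}/F_{ii}$. The matrix $Q$ has unit diagonal and rank at most $n$, and for all $j$,
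\[
\sum_is_i(Q_{ij})_+\leq\frac18,\qquad\sum_is_i(Q_{ij})_-\leq\frac\sigma8.
\]
By Markov's inequality, the indices $i$ with $\sum_js_j(Q_{ij})_+>1/2$ carry at most a quarter of the total weight $\sum_is_i$. The same holds for those with $\sum_js_j(Q_{ij})_->\sigma/2$. We delete both groups from $Q$ and from the vector $s$. The remaining weight is at least $\tr F/16$, and it is this weight that we bound. Define
\[
\alpha:=-Qs,\qquad\beta:=-Q^\top s,\qquad\Lambda:=s^\top\alpha.
\]
Then $\alpha_i,\beta_i\leq\sigma$, and for all $i$,
\[
\sum_js_j(Q_{ij})_-\leq\alpha_i+\frac12,\qquad\sum_js_j(Q_{ji})_-\leq\beta_i+\frac12.
\]

Consider a set $E$ of remaining indices, and numbers $\gamma_i>0$ with $\gamma_i/\gamma_j\leq2$ for all $i,j\in E$. The matrix
\[
\Sigma_{ij}:=\frac12\Big(\frac{\gamma_i}{\gamma_j}Q_{ij}+\frac{\gamma_j}{\gamma_i}Q_{ji}\Big),\qquad i,j\in E,
\]
is symmetric with unit diagonal, and $(\Sigma_{ij})_\pm\leq(Q_{ij})_\pm+(Q_{ji})_\pm$. Hence, it satisfies the first part of~\eqref{eq:hyp}, and
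\begin{equation}\label{eq:negmass}
\sum_{i,j\in E}s_is_j(\Sigma_{ij})_-\leq\sum_{i\in E}s_i(2\alpha_i+1).
\end{equation}
The same inequality holds with $\beta_i$ in place of $\alpha_i$.

First take $\gamma_i=1$, so that $\Sigma$ has at most $n$ positive eigenvalues. If $\Lambda\leq0$, then let $E$ consist of all remaining indices. By~\eqref{eq:negmass}, Lemma~\ref{lem:sym} applies with $k=n$ and $\tau=3$, and bounds the weight by a constant times $f_{n+1}(3)\lesssim n\lesssim f_n(\sigma)$. We may thus assume that $\Lambda>0$. The same application of the lemma shows that the sets $\{i:\alpha_i\leq1\}$ and $\{i:\beta_i\leq1\}$ have weight $\lesssim f_n(\sigma)$.

We split the indices with $\alpha_i,\beta_i>1$ into classes $E_{uv}$, for integers $u,v\geq0$, according to
\[
2^{-u-1}\sigma<\alpha_i\leq2^{-u}\sigma,\qquad2^{-v-1}\sigma<\beta_i\leq2^{-v}\sigma.
\]
On $E=E_{uv}$, the choice $\gamma_i:=\sqrt{\beta_i/\alpha_i}$ is admissible. We now use Wedderburn's rank reduction~\cite{CFG}. The matrix
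\[
Q':=Q+\frac{\alpha\beta^\top}{\Lambda}=Q-\frac{Qss^\top Q}{s^\top Qs}
\]
annihilates $\ker Q$ and also the vector $s\notin\ker Q$, so that its rank is at most $n-1$. For $i,j\in E$,
\[
\frac{\gamma_i}{\gamma_j}Q_{ij}=\frac{\gamma_i}{\gamma_j}Q'_{ij}-\frac{\sqrt{\alpha_i\beta_i}\sqrt{\alpha_j\beta_j}}{\Lambda}.
\]
Thus, $\Sigma$ is the symmetric part of a matrix of rank at most $n-1$, minus a positive semidefinite matrix. It therefore has at most $n-1$ positive eigenvalues.

Let $r:=\max\{u,v\}$. If $E_{uv}$ is nonempty, then $2^{-r}\sigma>1$. By~\eqref{eq:negmass} and its counterpart for $\beta$, Lemma~\ref{lem:sym} applies with $k=n-1$ and $\tau=3\cdot2^{-r}\sigma$. Together with~\eqref{eq:fprop}, it gives
\[
\sum_{i\in E_{uv}}s_i\lesssim f_n(3\cdot2^{-r}\sigma)\leq3f_n(2^{-r}\sigma)\lesssim2^{-r/4}f_n(\sigma).
\]
Each value of $r$ corresponds to $2r+1$ classes, and the series $\sum_r(2r+1)2^{-r/4}$ converges. This completes the proof.
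\end{proof}

\subsection{Application to safe sets}
\begin{theorem}\label{thm:upper}
Every $(n,\sigma)$-instance satisfies
\[
\kappa\leq(1+\sigma)n\qquad\text{and}\qquad\kappa\lesssim f_n(\sigma).
\]
\end{theorem}
\begin{proof}
Fix a row $i$ of $G$ and a horizon $m$. For $0\leq t\leq m$, choose $w_t\in\K$ with $p_{it}^\top w_t=h_{\K}(p_{it})$, and set $F_{tt'}:=p_{it}^\top w_{t'}$. This matrix has rank at most $n$, and it satisfies~\eqref{eq:cols} by~\eqref{eq:K} and~\eqref{eq:neg}. Its trace is $\sum_{t\leq m}h_{\K}(p_{it})$. We apply Proposition~\ref{prop:trace}, let $m\to\infty$, and maximize over $i$.
\end{proof}

\begin{remark}
The absolute constant produced by this proof is large, and for moderate $\sigma$ the elementary bound $(1+\sigma)n$ is numerically better. Note also that~\eqref{eq:dom} compares reachable sets and coverages. It does not give a multiplicative guarantee on the distance minimized in~\cite{MBZ}, whose optimal value can be zero.\hfill$\square$
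\end{remark}

\section{A matching lower bound}\label{sec:lower}
We call an instance \emph{pointwise reachable} if each $y\in\Y$ belongs to $\Ym(\W)$ for some safe set $\W$, which may depend on $y$. For such an instance, \eqref{eq:dom} gives
\begin{equation}\label{eq:pw}
\theta(\W^\star)\geq1/\kappa.
\end{equation}
Any loss of coverage is then due only to the need to serve all points with one disturbance set. The next lemma turns a low-rank matrix into an instance of this kind.

\begin{lemma}\label{lem:real}
Let $F$ be a matrix with $m$ rows and rank at most $n$. Suppose that each row has an entry $\geq1$ and an entry $\leq-1$, and that
\[
\sum_i(F_{ij})_+\leq b,\qquad\sum_i|F_{ij}|\leq\sigma\qquad\forall j.
\]
Then there is a pointwise reachable $(n,\sigma)$-instance with nilpotent $A$ in which every safe set has $\theta(\W)\leq b/m$.
\end{lemma}
\begin{proof}
Suppose first that the rank equals $n$. Write $F_{ij}=P_iv_j$, where $P\in\R^{m\times n}$ has full column rank and $v_j\in\R^n$. A shift register realizes the system
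\[
y_i(t)=P_iw(t-i),\qquad i=1,\dots,m,
\]
which satisfies Assumption~\ref{ass:sys}. The delays are distinct, so that $\Ym(\W)=\prod_iP_i\W$ is a box for every $\W$. In particular, $\Ym([\0,v_j])=\mathcal Q_j:=\prod_i[0,F_{ij}]$.

Let $\Y$ be the convex hull of the boxes $\mathcal Q_j$. The hypotheses give $\pm\mathbf e_i\in\Y$ for all $i$, and $\mathcal B_1^m\subseteq\Y\subseteq\sigma\mathcal B_1^m$. Hence, Assumption~\ref{ass:Y} holds. Each $y\in\Y$ lies in $\bigoplus_j\lambda_j\mathcal Q_j\subseteq\Y$ for some convex weights $\lambda_j$. This sum equals $\Ym(\bigoplus_j\lambda_j[\0,v_j])$, so that the instance is pointwise reachable.

Now let $\W$ be safe, and write $\theta=\theta(\W)$. The box $\Ym(\W)$ contains all the points $\theta\mathbf e_i$, and therefore also $\theta\1$. Since $\1^\top y\leq b$ on $\Y$, we get $\theta m\leq b$.

If the rank is $r<n$, then we carry out the construction with $r$ inputs and append $n-r$ decoupled channels $y'=w'$ with constraints $|y'|\leq1$. This preserves all the stated properties.
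\end{proof}

\begin{theorem}\label{thm:lower}
For every $n\geq1$ and $\sigma\geq1$, there is a pointwise reachable $(n,\sigma)$-instance with nilpotent $A$ in which every safe set satisfies $\theta(\W)\lesssim1/f_n(\sigma)$. In this instance, $f_n(\sigma)\lesssim\kappa$.
\end{theorem}
\begin{proof}
The second claim follows from the first and~\eqref{eq:pw}. For the first, it suffices to exhibit matrices as in Lemma~\ref{lem:real} with $f_n(\sigma)\lesssim m/b$.

\underline{Case 1: $n=1$ or $\sigma\leq64$.} Here $f_n(\sigma)\lesssim n$, and we take $F=[\I\ \ {-\I}]$, with $m=n$ and $b=1$.

\underline{Case 2: $n=2$ and $\sigma>64$.} Let $m:=\lfloor\log_4\sigma\rfloor-1$ and
\[
F_{ij}:=2^{i-j}(j-i+1),\qquad1\leq i\leq m,\quad-1\leq j\leq m.
\]
The columns are combinations of $(2^i)_i$ and $(i2^i)_i$, so that the rank is at most two. We have $F_{ii}=1$ and $F_{i,i-2}=-4$. The positive mass of a column is at most $\sum_{u\geq0}(u+1)2^{-u}=4=:b$, and its total mass is at most $4+m2^{m+2}\leq4^{m+1}\leq\sigma$. Finally, $\ln2\sigma\lesssim m$.

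\underline{Case 3: $n\geq3$ and $\sigma>64$.} Let
\[
d:=\min\{n,\lceil\ln\sigma\rceil\}\geq3,\qquad q:=\big\lfloor(\sigma/8)^{1-2/d}\big\rfloor\geq2,
\]
and $\delta:=q^{-1/(d-2)}$. By a comparison of volumes, fewer than $q$ balls of radius $\delta$ cannot cover $\mathcal B_2^{d-2}$. We can thus choose points $\xi_1,\dots,\xi_q\in\mathcal B_2^{d-2}$, one after another, at mutual distances at least $\delta$. Consider the $q\times q$ matrix with entries
\[
1-2\delta^{-2}\norm{\xi_i-\xi_j}_2^2.
\]
Each column is an affine function of $(\xi_i,\norm{\xi_i}_2^2)$, so that the rank is at most $d$. The diagonal entries equal $1$, and all other entries are at most $-1$. The total mass of a column is at most $8q\delta^{-2}=8q^{d/(d-2)}\leq\sigma$.

Let $F$ be block diagonal with $\lfloor n/d\rfloor$ copies of this matrix. Then $b=1$ and
\[
m=\lfloor n/d\rfloor\,q\geq\frac{n}{32d}\,\sigma^{1-2/d}.
\]
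Note that $d\leq2\ln2\sigma$. If $d=n$, then $f_n(\sigma)\leq3\sigma^{1-2/n}\lesssim m$. If $d<n$, then $\sigma^{-2/d}\geq e^{-2}$ and $\ln2\sigma\leq n$, so that $f_n(\sigma)\leq2n\sigma/\ln2\sigma\lesssim m$.
\end{proof}

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the supremum of $\kappa$ over all $(n,\sigma)$-instances is $f_n(\sigma)$ up to absolute constants. By~\eqref{eq:pw}, the coverage that can be guaranteed on pointwise reachable instances is likewise of order $1/f_n(\sigma)$, and $\W^\star$ achieves it.

\begin{remark}\label{rem:sens}
Let a nonzero matrix $X$ with $n$ columns satisfy $\sum_i(X_iw)_-\leq\sigma\sum_i(X_iw)_+$ for all $w$, which is the condition of~\cite{MSSW}. Its total sensitivity is
\[
\sum_j\max\Big\{(X_jw)_+:\sum_i(X_iw)_+\leq1\Big\}.
\]
The proof of Theorem~\ref{thm:upper} bounds it by a constant times $f_n(\sigma)$. Conversely, take $P$ and $v_j$ from the proof of Lemma~\ref{lem:real}, padded with zeros if needed, and stack $P$ on $-P/\sigma$ as in~\cite{DDK}. The resulting matrix satisfies the condition, and the vectors $v_j/(b+1)$ show that its total sensitivity is at least $m/(b+1)$. Hence, the worst-case total sensitivity is also of order $f_n(\sigma)$.\hfill$\square$
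\end{remark}

\section{Convex hulls of boxes}\label{sec:boxes}
We now restrict the designed set to the parameterization of~\cite{MBZ}, in which a box may degenerate to a point. The safe sets with which it is compared remain arbitrary.

\begin{theorem}\label{thm:boxes}
Let $n\geq3$, $\sigma\geq1$ and $N\geq1$.

(a) There is an $(n,\sigma)$-instance with $\kappa=1$ and $\Ym(\W^\star)=\Y$ in which every safe convex hull $\W$ of $N$ boxes satisfies
\[
\theta(\W)\lesssim N^{2/(n-2)}/\sigma.
\]

(b) There is a constant $c_n$ such that, if $N\geq c_n$, then every $(n,\sigma)$-instance has a safe convex hull of $N$ boxes that is $L$-largest with
\[
L\leq c_n\big(\sigma^{1-2/n}+\sigma N^{-2/(n-2)}\big).
\]
\end{theorem}
\begin{proof}
(a) Let $q:=2^nN+1$ and $\delta:=q^{-1/(n-2)}$. As before, choose $\xi_1,\dots,\xi_q\in\mathcal B_2^{n-2}$ at mutual distances at least $\delta$. Let $\Xi$ consist of these points, their midpoints, the origin, and the points $\pm\mathbf e_i$. With each $w=(w_0,\bar w,w_*)\in\R\times\R^{n-2}\times\R$, we associate the polynomial
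\[
\pi_w(\xi):=w_0+\bar w^\top\xi-w_*\norm{\xi}_2^2.
\]
Take the system $y=w$ and the constraint set
\[
\Y:=\{w:-\sigma\leq\pi_w(\xi)\leq1\ \ \forall\xi\in\Xi\}.
\]
The values of $\pi_w$ on $\Xi$ determine $w$, so that $\Y$ is bounded, and $-\Y\subseteq\sigma\Y$. Here $\K=\W^\star=\Y$ and $\kappa=1$. For each $j$, the polynomial $1-\frac\sigma4\norm{\xi-\xi_j}_2^2$ corresponds to a point $w^j\in\Y$.

Let $\W\subseteq\Y$ be a convex hull of $N$ boxes with $\theta=\theta(\W)>0$, and put $\lambda:=4/(\theta\sigma)$. The affine function
\[
g_j(w):=1-\pi_w(\xi_j)-\lambda w_*
\]
takes the value $-\theta$ at $\theta w^j\in\W$. It is therefore negative at some vertex of $\W$. There are fewer than $q$ vertices, so that one vertex $v$ has $g_i(v)<0$ and $g_j(v)<0$ for some $i\neq j$. Since $\pi_v(\xi_j)\leq1$, we have $v_*>0$. Evaluating at the midpoint gives
\begin{align*}
1\geq\pi_v\Big(\frac{\xi_i+\xi_j}{2}\Big)
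&=\frac{\pi_v(\xi_i)+\pi_v(\xi_j)}{2}+\frac{v_*}{4}\norm{\xi_i-\xi_j}_2^2\\
&>1-\lambda v_*+v_*\delta^2/4.
\end{align*}
Hence, $\lambda>\delta^2/4$, and $\theta<16q^{2/(n-2)}/\sigma\leq2^{12}N^{2/(n-2)}/\sigma$.

(b) We construct a polytope with at most $N$ vertices. It is a convex hull of $N$ degenerate boxes in any coordinates, so that we may change the coordinates of $w$. By~\eqref{eq:neg}, $-\K\subseteq\sigma\K$. Applying Proposition~\ref{prop:classical}(a) to $\K\cap(-\K)$, we may thus assume that
\[
\mathcal B_\infty^n\subseteq\K\subseteq n\sigma\mathcal B_\infty^n.
\]
The cube is the sum of the $2n$ safe segments $[\0,\pm\mathbf e_i]$, so that $\ell(\mathcal B_\infty^n)\leq2n$.

Fix $\varepsilon\in(0,\sigma]$. For each $R\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $R\leq n\sigma$, intersect $\K$ with each of the $2n$ facets of $R\mathcal B_\infty^n$. Approximate every nonempty intersection within distance $\varepsilon$ by Proposition~\ref{prop:classical}(b), with $d=n-1$ and radius $\sqrt nR$. Let $\mathcal P\subseteq\K$ be the convex hull of the origin and all these polytopes, and let $\mathcal P':=\mathcal P\oplus\varepsilon\mathcal B_\infty^n$. The bounds on the vertex counts form a geometric series in $R$, so that $\mathcal P'$ has at most $c_n'(\sigma/\varepsilon)^{(n-2)/2}$ vertices.

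If $w\in\K$ and $\norm{w}_\infty\geq\varepsilon$, then $R\leq\norm{w}_\infty<2R$ for one of the values $R$, and $Rw/\norm{w}_\infty\in\mathcal P'$. All other points of $\K$ lie in $\varepsilon\mathcal B_\infty^n\subseteq\mathcal P'$. Hence, $\K\subseteq2\mathcal P'$. Since $\ell(\mathcal P')\leq\kappa+2n\varepsilon$, the set $(\kappa+2n\varepsilon)^{-1}\mathcal P'$ is safe and $2(\kappa+2n\varepsilon)$-largest. For $N\geq c_n'$, we choose $\varepsilon:=\sigma(c_n'/N)^{2/(n-2)}$ and bound $\kappa$ by Theorem~\ref{thm:upper}.
\end{proof}

In the instance of part (a), an $L$-largest set has coverage at least $1/L$. Together with Theorem~\ref{thm:lower}, this shows that both terms in part (b) are needed in the worst case. For fixed $n\geq3$ and fixed $N\geq c_n$, the worst-case factor therefore grows linearly in $\sigma$. To bring it down to the order $\sigma^{1-2/n}$, a number of boxes of order $\sigma^{1-2/n}$ is necessary and sufficient.

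\section{Examples}\label{sec:examples}
\subsection{Symmetric constraints}
Let $y(t)=\sum_{i=1}^n\big(w_i(t-2i)-w_i(t-2i+1)\big)$ and $\Y=[-1,1]$. For either constraint, the nonzero vectors $p_{it}$ are $\pm\mathbf e_1,\dots,\pm\mathbf e_n$. Hence, $\K=\mathcal B_1^n$ and $\kappa=2n$. By Theorem~\ref{thm:upper}, the worst-case factor for symmetric constraint sets is exactly $2n$.

\subsection{Three inputs and an asymmetric interval}
For $m\geq6$, let $\sigma=m^3/3$, $\Y=[-\sigma,1]$ and
\[
y(t)=\sum_{i=1}^m\begin{bmatrix}1&i&i^2\end{bmatrix}w(t-i).
\]
For $1\leq j\leq m$, the input $v_j:=[1-j^2\ \ 2j\ \ {-1}]^\top$ contributes $1-(i-j)^2$ at delay $i$. This is positive only for $i=j$, and the negative contributions have total mass at most $m^3/3$. Hence, $v_j\in\K$, and each of the $m$ nonzero terms in~\eqref{eq:ell} for the upper constraint equals one at $\W=\K$. For the lower constraint, both masses in~\eqref{eq:cols} are at most one, and Proposition~\ref{prop:trace} bounds the sum by $6$. Therefore,
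\[
\kappa=m=(3\sigma)^{1/3}.
\]
The cube-root growth thus occurs already with a single output.

\section{Conclusions}
For stable linear systems with polytopic output constraints, we determined up to absolute constants how far, in the worst case, the safe disturbance sets are from having a largest element. The answer is the function~\eqref{eq:f} of the number of inputs and the asymmetry of the constraints. It limits what any method can gain, in the sense of scaling, over the explicit set $\W^\star$. Its reciprocal is the order of the coverage that can be guaranteed when every admissible output is individually reachable. For a fixed number $n\geq3$ of inputs, we also found how many boxes the parameterization of~\cite{MBZ} needs to attain the worst-case order. Two questions remain open: ($a$) the exact constants for $\sigma>1$, and ($b$) the worst-case factor when the number of states is bounded as well.

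\end{document}
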